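\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{From a Self-Referential Function Class\\ to Undecidability of Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before a learning model is put to use, one would like a guarantee that it can learn. Caro showed that such a guarantee may be out of reach. In PAC binary classification, in uniform and universal online learning, and in learning from a teacher, no algorithm decides learnability, and every suitable consistent formal system fails to prove the learnability of an explicit learnable class.

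We give a simpler proof of this theorem. It uses one construction: a class that contains only the zero function unless it is certified to be learnable, in which case it contains all finitely supported functions. The proof does not invoke the incompleteness theorems, the halting problem, Rice's theorem, or any characterization of learnability by a complexity measure. It also needs no soundness assumption on the formal system.
\end{abstract}

\section{Introduction}

Caro \cite{Car23} proved that learnability can in general be settled neither by a formal system nor by an algorithm. We ask: ``How little is needed to see this?''

His proof encodes the consistency problem into one family of classes and the halting problem into another. It analyses four complexity criteria for each family, and translates these into learnability through the fundamental theorem of PAC learning and the theorems of \cite{Lit88} and \cite{BHMvHY21}. It concludes with G\"odel's second incompleteness theorem and the undecidability of the halting problem.

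We show that all five of these theorems can be dispensed with. A class given by a program can wait for a verdict on its own learnability and then make that verdict false. Only two classes of functions are needed for this, and both can be analysed from the definitions.

\subsection{Overview of the Results}

Let $\IN=\{0,1,2,\ldots\}$. We write $c_c$ for the class of finitely supported functions $\IN\to\{0,1\}$, and $\{0\}$ for the class containing only the zero function. As in \cite{Car23}, a class is \emph{computable} if it equals $\{G(m,\cdot)\mid m\in\IN\}$ for a total computable $G:\IN^2\to\{0,1\}$, and a program for $G$ is a \emph{code} of the class. The following is the main result of \cite{Car23}. It collects Corollaries 4.2, 4.4, 4.10, 4.13, 4.15, 4.17, 4.19 and 4.21 there, together with their consequences for learnability.

\begin{theorem}\label{ThmMain}
Let ``learnable'' refer to PAC binary classification, learning from a teacher, uniform online learning, or universal online learning.
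\begin{enumerate}[(i)]
\item \emph{G\"odel undecidability.} From a recursively enumerable formal system $F$ containing elementary arithmetic, one can compute the code of a class that is learnable iff $F$ is consistent. The code is the same for all four models. If $F$ is consistent and can reason about this class, then $F$ does not prove that it is learnable.
\item \emph{Turing undecidability.} No Turing machine decides from the code of a computable class whether the class is learnable, even under the promise that the class is $\{0\}$ or $c_c$.
\end{enumerate}
Both parts also hold with learnability replaced by finiteness of the VC-dimension, of the teaching dimension or of the Littlestone dimension, or by the absence of an infinite Littlestone tree.
\end{theorem}

As in \cite{Car23}, ``can reason about'' means that the elementary analysis of the class can be carried out in $F$. We need only one implication, stated in \eqref{EqReason}. ZFC, for example, proves it in every case.

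The proof rests on three simplifications.

First, the classes in \cite{Car23} let the \emph{input} of a function determine how far a search is pursued. We let its \emph{parameter} do so. A single success then releases all of $c_c$ at once, so the class is exactly $\{0\}$ or exactly $c_c$, and the same family serves both parts of the theorem.

Second, we search for a proof about the class itself instead of searching for a contradiction. Then $F$ never has to reason about its own consistency. It only has to check one finite computation. This removes the second incompleteness theorem.

Third, $\{0\}$ is learnable because there is nothing to learn, and $c_c$ fails in all four models for one reason: the label of an unseen point can always be flipped. This removes the three characterizations of learnability.

\subsection{Related Work}

The shortest earlier argument that we know is due to Sterkenburg \cite[Proposition 2]{Ste22}. He derives Turing undecidability for general notions of learnability from Rice's theorem \cite{Ric53}, and deduces that learnability is independent of ZFC for infinitely many classes if ZFC is arithmetically sound. With Rice's theorem taken for granted, that route to Turing undecidability is as short as ours. It does not yield part (i), which asks for a specific class and assumes only consistency. Our construction gives both parts directly. We owe to \cite{Ste22} the view that the particular learning model hardly matters.

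The tools we use are classical. Switching on an object when a computation halts is the device in the textbook proof of Rice's theorem. The self-applied proof search is the computational form of G\"odel's diagonal argument \cite{God31}, which goes back to Kleene \cite{Kle43} and Post \cite{Pos44}. The closest presentation is Oberhoff's \cite[Section 4]{Obe19}. Citing that essay, \cite[Remark 3.17]{Car23} already mentions, without details, that an explicit G\"odel undecidable class can be obtained from the Turing undecidability result. The use of $c_c$ comes from \cite{Car23}, and our PAC lower bound is the usual no-free-lunch argument \cite[Theorem 5.1]{SB14}. Our contribution is to arrange these ideas so that the whole theorem reduces to two fixed classes.

For the arithmetical complexity of finiteness of the VC-dimension and of the teaching dimension, under various representations of classes, see \cite{Sch99,Cal15,BGZ16}. The independence result of \cite{BHMSY19} is set-theoretic and concerns a different learning model.

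\subsection{Structure of the Paper}

Section \ref{SctPrelim} recalls the learning models. Section \ref{SctTrivial} shows that $\{0\}$ cannot be told apart from $c_c$, and Section \ref{SctLearn} deduces Theorem \ref{ThmMain}. The remarks in these sections are not used in the proof. Section \ref{SctConclusion} concludes, and Appendix \ref{AppLogic} records our conventions on machines and formal systems.

\section{Preliminaries on Learning Theory}\label{SctPrelim}

We use the models of \cite{Car23}. Throughout, $\G\subseteq\{0,1\}^{\IN}$.

\subsection{PAC Binary Classification and the VC-Dimension}

The error of $h:\IN\to\{0,1\}$ under a distribution $\mu$ on $\IN\times\{0,1\}$ is $\operatorname{er}_\mu(h)=\mathbb{P}_{(x,y)\sim\mu}[h(x)\neq y]$. The class $\G$ is \emph{PAC learnable} \cite{Val84} if there are a map $S\mapsto h_S$ from samples to functions and a sample size $m(\varepsilon,\delta)\geq1$, polynomial in $1/\varepsilon$ and $\log(1/\delta)$, such that
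\[
\mathbb{P}_{S\sim\mu^m}\Big[\operatorname{er}_\mu(h_S)\leq\varepsilon+\inf_{g\in\G}\operatorname{er}_\mu(g)\Big]\geq1-\delta
\]
for all $\mu$, all $\varepsilon,\delta\in(0,1)$ and all $m\geq m(\varepsilon,\delta)$. A finite set is \emph{shattered} if each of its labellings extends to a member of $\G$. The \emph{VC-dimension} is the supremum of the sizes of shattered sets.

\subsection{Teaching Problems and the Teaching Dimension}

A set of labelled examples is a \emph{teaching set} for $g\in\G$ if $g$ is the only member of $\G$ that agrees with it. The \emph{teaching dimension} \cite{GK95} is the supremum, over $g\in\G$, of the least size of a teaching set for $g$. The class is \emph{learnable from a teacher} if this supremum is finite.

\subsection{Online Learning and Littlestone Trees}

In each of infinitely many rounds, an adversary names a point, the learner guesses its label, and the adversary announces the label. Every finite history of announced labels must agree with some member of $\G$. The class is \emph{universally online learnable} \cite{BHMvHY21} if some learner errs only finitely often against every adversary. It is \emph{uniformly online learnable} \cite{Lit88} if the number of errors can moreover be bounded independently of the adversary.

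A \emph{Littlestone tree} is a complete binary tree whose internal nodes are labelled by points and have outgoing edges labelled $0$ and $1$, such that each finite path from the root, read as a list of labelled examples, agrees with some member of $\G$. The \emph{Littlestone dimension} is the supremum of the depths of such trees.

\section{Undecidability of Non-Triviality}\label{SctTrivial}

We identify Turing machines with their codes in $\IN$.

\begin{definition}\label{DffClass}
For a Turing machine $M$ and $t\in\IN$, let $s_M(t)=1$ if $M$ accepts the input $M$ within $t$ steps, and let $s_M(t)=0$ otherwise. Define
\[
\K_M:=\{\,s_M(t)\cdot a\mid t\in\IN,\ a\in c_c\,\}.
\]
\end{definition}

Since $0\in c_c$, we have
\begin{equation}\label{EqSwitch}
\K_M=\begin{cases}c_c&\text{if $M$ accepts $M$,}\\ \{0\}&\text{otherwise.}\end{cases}
\end{equation}
The binary digit sequences $b_k(n):=\lfloor k/2^n\rfloor \bmod 2$, for $k\in\IN$, are exactly the members of $c_c$. Hence $\K_M=\{K(M,m,\cdot)\mid m\in\IN\}$ for the primitive recursive function
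\begin{equation}\label{EqCode}
K(M,m,n):=s_M(t)\cdot b_k(n),\qquad\text{where } m+1=2^t(2k+1).
\end{equation}
Inserting $M$ into a fixed program for $K$ gives a code $\kappa(M)$ of $\K_M$, and the map $\kappa$ is computable.

\subsection{G\"odel Undecidability}

Inside a formal system, $\K_M$ always denotes the class described by \eqref{EqCode}.

\begin{theorem}\label{ThmGoedel}
Let $F$ be a recursively enumerable formal system containing elementary arithmetic. From a program enumerating its theorems, one can compute a machine $D$ with the following properties. If $F$ is inconsistent, then $\K_D=c_c$. If $F$ is consistent, then $\K_D=\{0\}$, but $F$ does not even prove $\K_D\neq c_c$.
\end{theorem}

\begin{proof}
On input $M$, let $D$ run through the theorems of $F$ and accept when it meets the sentence ``$\K_M\neq c_c$''. Thus
\[
D\text{ accepts }D\quad\Longleftrightarrow\quad F\text{ proves }\K_D\neq c_c.
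\]
By \eqref{EqSwitch}, it suffices to show that this happens exactly when $F$ is inconsistent.

An inconsistent $F$ proves every sentence. Conversely, suppose that $D$ accepts $D$, say within $t$ steps. By checking this finite computation, $F$ proves $s_D(t)=1$. Substituting into \eqref{EqCode}, it proves $K(D,2^t(2k+1)-1,\cdot)=b_k$ for all $k$, and hence $\K_D=c_c$. Since $F$ also proves $\K_D\neq c_c$, it is inconsistent.
\end{proof}

\begin{remark}
The class that equals $\{0\}$ for consistent $F$ and $c_c$ otherwise is considered in \cite[Remark 3.5]{Car23}, and set aside there as not being computable from $F$. Theorem \ref{ThmGoedel} shows that a code for it can be computed from $F$ after all.

For consistent $F$, our witness and Caro's are different programs for the same class $\{0\}$. For his program, unprovability of triviality is a restatement of the second incompleteness theorem, which we do not reprove. The laborious step in that theorem is to formalize inside $F$ an argument like the one above. Our choice of program makes this step unnecessary.
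\end{remark}

\subsection{Turing Undecidability}

Replacing the proof search by an arbitrary algorithm gives the second kind of undecidability.

\begin{theorem}\label{ThmTuring}
No Turing machine accepts $\kappa(M)$ for exactly those $M$ with $\K_M=\{0\}$.
\end{theorem}

\begin{proof}
Given a machine $A$, let $D$ be the machine that, on input $M$, runs $A$ on $\kappa(M)$ and accepts if $A$ does. By \eqref{EqSwitch}, $\K_D=c_c$ if $A$ accepts $\kappa(D)$, and $\K_D=\{0\}$ if it does not. Either way, $A$ fails for $M=D$.
\end{proof}

\section{Undecidability of Learnability}\label{SctLearn}

Call a property $P$ of function classes \emph{separating} if $\{0\}$ has it and $c_c$ does not. Triviality and finiteness are examples. Let $F$ and $D$ be as in Theorem \ref{ThmGoedel}. We say that $F$ \emph{can reason about} $\K_D$, with respect to $P$, if it can express ``$\K_D$ has $P$'' and proves
\begin{equation}\label{EqReason}
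\K_D=c_c\ \longrightarrow\ \K_D\text{ does not have }P.
\end{equation}
This asks only that $F$ can follow the proof that $c_c$ lacks $P$.

\begin{corollary}\label{CrlTransfer}
Parts (i) and (ii) of Theorem \ref{ThmMain} hold with any separating property $P$ in place of learnability. The code in part (i) is $\kappa(D)$, regardless of $P$.
\end{corollary}

\begin{proof}
By Theorem \ref{ThmGoedel}, $\K_D$ has $P$ iff $F$ is consistent. If a consistent $F$ proved that $\K_D$ has $P$, then by \eqref{EqReason} it would prove $\K_D\neq c_c$, contrary to the same theorem. A machine deciding $P$ on codes of $\{0\}$ and $c_c$ would contradict Theorem \ref{ThmTuring}.
\end{proof}

It remains to check that the properties in Theorem \ref{ThmMain} are separating.

\subsection{Undecidability in PAC Binary Classification}

\begin{proposition}\label{PrpPAC}
PAC learnability and finiteness of the VC-dimension are separating.
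\end{proposition}

\begin{proof}
The class $\{0\}$ has VC-dimension $0$ and is learned by always returning $0$. The class $c_c$ shatters every finite set.

Suppose that $c_c$ has a PAC learner. Put $m=m(\frac1{10},\frac1{10})$ and $X=\{0,\ldots,2m-1\}$. Draw, uniformly and independently, points $x_1,\ldots,x_m,x\in X$ and a function $a\in c_c$ supported in $X$. Let $S=((x_i,a(x_i)))_{i=1}^m$. For each fixed $a$, the best error in the class is $0$, so the PAC guarantee gives
\[
\mathbb{P}[h_S(x)\neq a(x)\mid a]\leq\tfrac1{10}+\tfrac1{10}=\tfrac15.
\]
However, $x\notin\{x_1,\ldots,x_m\}$ with probability at least $\frac12$. For any such choice of points, flipping $a(x)$ leaves $S$ unchanged, so $h_S(x)\neq a(x)$ for exactly half of the functions $a$. Hence $\mathbb{P}[h_S(x)\neq a(x)]\geq\frac14$, a contradiction.
\end{proof}

\subsection{Undecidability in Teacher-Learner Interactions}

\begin{proposition}\label{PrpTeach}
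Learnability from a teacher, that is, finiteness of the teaching dimension, is separating.
\end{proposition}

\begin{proof}
In $\{0\}$, the empty set is a teaching set. If $a\in c_c$ agrees with a finite set of examples, then flipping $a$ at a point not among them gives a second member of $c_c$ that agrees with them. So no member of $c_c$ has a finite teaching set.
\end{proof}

\begin{remark}
The results on teaching a single function \cite[Corollary 4.7 and Remark 4.8]{Car23} need no further construction. Let $\mathcal{F}_{\mathrm{step}}$ consist of the nondecreasing functions $\IN\to\{0,1\}$, so that $s_M\in\mathcal{F}_{\mathrm{step}}$. A member whose first $1$ is at $k$ is taught by its values on $\{0,\ldots,k\}$. The zero function has no finite teaching set, since a step may occur beyond all the examples. Thus $s_M$ has no finite teaching set iff $\K_M\neq c_c$.

If $F$ is consistent and can carry out this argument, then by Theorem \ref{ThmGoedel} the function $s_D$ has no finite teaching set, but $F$ does not prove this. The proof of Theorem \ref{ThmTuring}, with a code of $s_M$ in place of $\kappa(M)$, shows that no algorithm decides whether a given member of $\mathcal{F}_{\mathrm{step}}$ has a finite teaching set.
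\end{remark}

\subsection{Undecidability in Online Learning}

\begin{proposition}\label{PrpOnline}
Uniform online learnability, universal online learnability, finiteness of the Littlestone dimension, and the absence of an infinite Littlestone tree are separating.
\end{proposition}

\begin{proof}
For $\{0\}$, the learner that always guesses $0$ never errs, and there is no Littlestone tree of positive depth.

For $c_c$, let the adversary name $0,1,2,\ldots$ and flip every guess. This is permitted, because each finite history extends by zeros to a member of $c_c$. The learner errs in every round. For the same reason, labelling all nodes at depth $n$ by the point $n$ gives an infinite Littlestone tree, and its truncations have every finite depth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Apply Corollary \ref{CrlTransfer} to the properties in Propositions \ref{PrpPAC}, \ref{PrpTeach} and \ref{PrpOnline}.
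\end{proof}

\section{Conclusion and Open Questions}\label{SctConclusion}

Both kinds of undecidability come from the fact that a code need not reveal whether it describes $\{0\}$ or $c_c$. Our learners for $\{0\}$ are constant and our lower bounds apply to arbitrary learners, so nothing changes if learners are required to be computable. Two small variations give a little more.

\begin{remark}[Two-sided independence]
Rosser's trick \cite{Ros36}, in the computational form of \cite{Obe19}, makes learnability irrefutable as well. Let $F$ be as in Theorem \ref{ThmGoedel} and consistent. On input $M$, let $R$ run through the theorems of $F$, accepting at ``$\K_M\neq c_c$'' and rejecting at ``$\K_M\neq\{0\}$'', whichever comes first.

If $R$ accepted $R$, then $F$ would be inconsistent as before. If $R$ rejected $R$, then $F$ could check the rejecting run, conclude that $s_R(t)=0$ for all $t$, and prove $\K_R=\{0\}$, again an inconsistency. So neither sentence about $\K_R$ is provable, and $\K_R=\{0\}$. If $F$ proves that $P$ is separating, it therefore neither proves nor refutes that $\K_R$ has $P$.
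\end{remark}

\begin{remark}[Infinite classes]
It is asked in \cite[Section 5]{Car23} whether finiteness of the three dimensions stays undecidable for infinite classes. It does. In \eqref{EqCode}, output $b_{2^k}(n)$ instead of $0$ when $s_M(t)=0$. This replaces $\{0\}$ in \eqref{EqSwitch} by the infinite class of indicator functions of single points, whose VC-dimension, teaching dimension and Littlestone dimension all equal $1$. The proofs of Theorems \ref{ThmGoedel} and \ref{ThmTuring} and of Corollary \ref{CrlTransfer} are otherwise unchanged.
\end{remark}

The argument needs descriptions of classes that can simulate a machine for a given number of steps. For which natural, more restrictive description languages does learnability become decidable?

\begin{thebibliography}{BHMvHY21}

\bibitem[BGZ16]{BGZ16} A.~A. Beros, Z.~Gao, and S.~Zilles. Classifying the arithmetical complexity of teaching models. arXiv:1610.08590, 2016.

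\bibitem[BHMSY19]{BHMSY19} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence} 1 (2019), 44--48.

\bibitem[BHMvHY21]{BHMvHY21} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. \emph{STOC} 2021. arXiv:2011.04483.

\bibitem[Cal15]{Cal15} W.~Calvert. PAC learning, VC dimension, and the arithmetic hierarchy. \emph{Archive for Mathematical Logic} 54 (2015). arXiv:1406.1111.

\bibitem[Car23]{Car23} M.~C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. \emph{International Journal of Approximate Reasoning} 163 (2023), 109057. Statement numbers refer to the version of arXiv:2106.01382 with this title.

\bibitem[GK95]{GK95} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{Journal of Computer and System Sciences} 50 (1995), 20--31.

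\bibitem[G\"od31]{God31} K.~G\"odel. \"Uber formal unentscheidbare S\"atze der Principia Mathematica und verwandter Systeme I. \emph{Monatshefte f\"ur Mathematik und Physik} 38 (1931), 173--198.

\bibitem[HP93]{HP93} P.~H\'ajek and P.~Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.

\bibitem[Kle43]{Kle43} S.~C. Kleene. Recursive predicates and quantifiers. \emph{Transactions of the AMS} 53 (1943), 41--73.

\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2 (1988), 285--318.

\bibitem[Obe19]{Obe19} S.~Oberhoff. Incompleteness ex machina. arXiv:1909.04569, 2019.

\bibitem[Pos44]{Pos44} E.~L. Post. Recursively enumerable sets of positive integers and their decision problems. \emph{Bulletin of the AMS} 50 (1944), 284--316.

\bibitem[Ric53]{Ric53} H.~G. Rice. Classes of recursively enumerable sets and their decision problems. \emph{Transactions of the AMS} 74 (1953), 358--366.

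\bibitem[Ros36]{Ros36} J.~B. Rosser. Extensions of some theorems of G\"odel and Church. \emph{Journal of Symbolic Logic} 1 (1936), 87--91.

\bibitem[SB14]{SB14} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Sch99]{Sch99} M.~Schaefer. Deciding the Vapnik--\v{C}ervonenkis dimension is $\Sigma_3^p$-complete. \emph{Journal of Computer and System Sciences} 58 (1999), 177--182.

\bibitem[Ste22]{Ste22} T.~F. Sterkenburg. On characterizations of learnability with computable learners. \emph{COLT} 2022, PMLR 178, 3365--3379. arXiv:2202.05041.

\bibitem[Val84]{Val84} L.~G. Valiant. A theory of the learnable. \emph{Communications of the ACM} 27 (1984), 1134--1142.

\end{thebibliography}

\appendix

\section{Turing Machines and Formal Systems}\label{AppLogic}

Machines are deterministic and may accept, reject, or run forever. We fix a standard numbering, so that composing programs and fixing an argument are computable operations on codes.

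Formal systems use classical logic. A system is \emph{recursively enumerable} if a program lists its theorems, and it is given to algorithms by such a program. It \emph{contains elementary arithmetic} if it proves the axioms of $I\Delta_0+\exp$ for its natural numbers, that is, the basic laws of addition, multiplication and exponentiation, with induction for bounded formulas. Peano arithmetic and ZFC are examples.

The relation $s_M(t)=1$ is expressed by the usual formula asserting the existence of an accepting run of length at most $t$. ``Checking a finite computation'' refers to the standard fact that every true $\Sigma_1$-sentence is provable, already in Robinson arithmetic \cite[Chapter I]{HP93}. The sentence ``$\K_M=c_c$'' is
\[
\forall k\,\exists m\,\forall n\ \ K(M,m,n)=b_k(n).
\]
The other inclusion need not be stated, since by \eqref{EqCode} each $K(M,m,\cdot)$ is provably some $b_k$, the zero function being $b_0$.

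Finally, consider hypothesis \eqref{EqReason}. The proofs of Propositions \ref{PrpPAC}, \ref{PrpTeach} and \ref{PrpOnline} are ZFC proofs, so ZFC and its extensions satisfy \eqref{EqReason} for every property in Theorem \ref{ThmMain}. Finiteness of each of the three dimensions is an arithmetical statement, and for these elementary arithmetic already suffices. Indeed, the functions $b_k$ with $k<2^d$ shatter $\{0,\ldots,d-1\}$ and realize all paths in the tree of Proposition \ref{PrpOnline} truncated at depth $d$, while $b_0$ and $b_{2^d}$ are distinct and agree below $d$.

\end{document}
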